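# The Price of Monotonicity in International Kidney Exchange Is Bounded for Every Fixed Number of Countries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an international kidney exchange programme with country-specific parameters, as studied by Colley, Manlove, Paulusma and Zhang, each country limits the size and the number of its segments in an international cycle. We ask whether such a programme can promise that no country's expected number of transplants falls when *any* country relaxes these limits. We call a mechanism that keeps this promise *monotone*.

For every number $n\ge2$ of countries we give a randomised monotone mechanism with the following guarantee. In expectation, each country receives its national optimum plus at least a fraction $2^{-2^{O(n)}}$ of the largest gain that any individually rational lottery offers it. The fraction depends neither on the pool nor on the cycle limits. Moreover, no country can profit from understating its national cycle limit. Conversely, incentive compatibility alone rules out any fraction above $1/n!$, and for two countries the fraction $1/2$ is attained.

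Our main tool is an order-preserving selection of central points from the compact convex subsets of $\mathbb R^n_+$ that contain the origin. We do not claim polynomial running time, and for $n\ge3$ a gap remains between our two bounds.

## 1 Introduction

Many patients with kidney failure have a willing living donor with whom they are medically incompatible. A *Kidney Exchange Programme* (KEP) collects such recipient-donor pairs and arranges them in cycles, so that each donor gives a kidney to the recipient of the next pair. An *international* KEP (IKEP) joins the pools of several countries in order to find more cycles.

Countries differ in what they can carry out. In the model of Mincu et al. [12] and Colley et al. [5], each country has its own limit on the length of a national cycle. It also limits the number of consecutive pairs that it contributes to an international cycle (its *segment size*) and the number of times such a cycle may enter it (its *segment number*). These limits can be raised, for instance by providing more operating theatres.

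One country's investment can hurt another. Consider a pool that consists of two cycles $\langle x,a_1,a_2\rangle$ and $\langle x,b_1,b_2\rangle$, where $a_1,a_2$ belong to country 1, $b_1,b_2$ to country 2 and $x$ to country 3. Suppose that the programme maximises the number of transplants. If only country 1 accepts segments of size 2, it receives two transplants, and the same holds for country 2. If both accept such segments, they share two transplants between them. So one of them loses from the other's extra capacity, and has a reason to oppose it.

### 1.1 Existing Results

Colley et al. [5] studied mechanisms that are individually rational (IR) and incentive compatible (IC). Here IC means that no country gains by understating its segment size or segment number. They proposed a mechanism $\mathcal M_{\rm order}$, for which they give the approximation ratio $\max\{c_{\rm int},d^*\}$. The number $c_{\rm int}$ is the length of a longest feasible international cycle, and $d^*$ is the largest number of feasible international cycles that meet one such cycle. The latter is unbounded even for two countries.

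They also proved that IR forces a ratio of $c_{\rm int}$ and that IC forces a ratio of $d^*$. The second construction uses $d^*+1$ countries, so for $n$ countries it gives the lower bound $n-1$. Finally, they showed that $\mathcal M_{\rm order}$ can be manipulated through the national cycle limit, and asked for a mechanism that resists manipulation of all three parameters. Other work on incentives concerns organisations that withhold pairs [1, 2] or leave the programme as a coalition [6].

Our question is related to bargaining theory. Kalai [8] studied solutions under which nobody loses when the feasible set grows. Kalai and Smorodinsky [9] give two players equal fractions of their *ideal* gains, that is, the largest gains available to each of them. If utility can be freely discarded, then giving each of $n$ players exactly $1/n$ of the ideal gain is feasible and monotone. Without free disposal this fails for three players, by an example of Roth [11], who proved an impossibility result for Pareto optimal monotone solutions (see also [7]).

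Kidney exchange does not have free disposal, since a cycle is carried out in full or not at all. Our example above is essentially Roth's. The ideal gains are $(2,2,1)$, but every lottery has expected utilities with $x_1+x_2=2x_3$. Hence no positive multiple of the ideal point is feasible.

### 1.2 Our Focus

We call a mechanism *monotone* if no country's expected utility falls when segment sizes, segment numbers or the international cycle limit are raised, no matter by whom. This is stronger than IC: if a coalition understates its segment parameters, then not one of its members gains.

Using national cycles only is monotone, but forgoes all benefit from collaboration. We therefore measure the fraction of its ideal gain that a mechanism guarantees to each country. The ideal gain is taken over IR lotteries, which separates the cost of monotonicity from the known cost of IR. We ask:

- *Can a monotone mechanism guarantee a fraction that depends only on the number of countries?*
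- *Can it also resist manipulation of the national cycle limit?*
- *How quickly must the fraction decrease as countries are added?*

### 1.3 Our New Results

In Section 3 we prove a geometric theorem. From every compact convex set $K\subseteq\mathbb R^n_+$ containing the origin, one can select a point that increases with $K$ and is at least $2^{-2^{O(n)}}$ times the ideal point of $K$. We know of no earlier selection of this kind with any positive constant for $n\ge3$.

In Section 4 we use this theorem to answer the first two questions positively. Our mechanism $\mathcal M_{\rm mono}$ is IR, monotone and immune to understatement of all three country-specific parameters, all in expectation. It guarantees a fraction $\beta_n=2^{-2^{O(n)}}$. Its approximation ratio in the sense of [5] is at most $\max\{c_{\rm int},1/\beta_n\}$. So $d^*$ can be replaced by a function of $n$ alone, and once $c_{\rm int}\ge1/\beta_n$ no IR mechanism has a better worst-case ratio.

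For the third question, we raise the lower bound for IC mechanisms from $n-1$ to $n!$, using instances with long cycles. We show that this bound is tight for two countries. For $n\ge3$ our upper bound is much larger than $n!$. It shows that the price is bounded, but it is far too large for practical use.

Section 5 lists some open problems.

## 2 Preliminaries

We use the model of [5]. An *instance* $I=\langle G,\mathcal V,\Gamma\rangle$ consists of a directed graph $G$ without loops, a partition $\mathcal V=(V_1,\dots,V_n)$ of its vertices among the countries $\mathcal N=\{1,\dots,n\}$, and parameters $\Gamma=(n,\mathtt{icl},\mathtt{ncl},\mathtt{iss},\mathtt{isn})$. Limits may be infinite.

A directed cycle inside one set $V_i$ is *national*. It is a *$\Gamma$-cycle* if its length is at most $\mathtt{ncl}_i$. Any other cycle is *international*, and its *$V_i$-segments* are its maximal subpaths inside $V_i$. It is a $\Gamma$-cycle if its length is at most $\mathtt{icl}$ and, for every $i$, it has at most $\mathtt{isn}_i$ $V_i$-segments, each with at most $\mathtt{iss}_i$ vertices.

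A *packing* is a possibly empty set of vertex-disjoint $\Gamma$-cycles. Its *utility* for country $i$ is the number of vertices of $V_i$ that it covers. We let $\mathtt{opt}(I)$ be the largest number of vertices covered by a packing. A *mechanism* returns a random packing for each instance. We write $U_i(I)$ for the expected utility of country $i$ and $\mathrm{SW}(I)=\sum_iU_i(I)$. The mechanism has *approximation ratio* $\alpha$ if $\mathtt{opt}(I)\le\alpha\,\mathrm{SW}(I)$ for all $I$.

Inequalities between vectors are coordinatewise, and $[0,y]=\{x:0\le x\le y\}$. Let $X=X(I)$ be the convex hull of the utility vectors of all packings. This is the set of expected utility vectors of lotteries over packings. Let $d_i=d_i(I)$ be the *national optimum* of country $i$, its largest utility from national cycles alone. Any set of countries can carry out their national optima while the others do nothing, so $[0,d]\subseteq X$. We put
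$$\mathtt{best}_i(I)=\max\{x_i: x\in X,\ x\ge d\}.$$

We consider the following properties of a mechanism.

- **individual rationality (IR):** $U_i\ge d_i$ for every instance and every country $i$.
- **$\beta$-share**, for $0<\beta\le1$: $U_i-d_i\ge\beta(\mathtt{best}_i-d_i)$ for every instance and every country $i$. This implies IR.
- **incentive compatibility (IC):** lowering $\mathtt{iss}_i$, $\mathtt{isn}_i$ or both never increases $U_i$.
- **full IC:** lowering any of $\mathtt{ncl}_i$, $\mathtt{iss}_i$ and $\mathtt{isn}_i$, possibly together, never increases $U_i$.
- **monotonicity:** raising $\mathtt{icl}$ or any entries of $\mathtt{iss}$ and $\mathtt{isn}$ never decreases any $U_i$.

The *price of monotonicity* $\kappa_n$ is the infimum of $1/\beta$ over all monotone mechanisms for $n$ countries that give a $\beta$-share.

The last two properties can be treated together. For instances $I$ and $I'$ with $n$ countries, write $I\preceq_iI'$ if $X\subseteq X'$, $d_i\le d'_i$ and $d_l=d'_l$ for all $l\neq i$. Here and below, primes refer to $I'$.

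**Lemma 1.** *If $I\preceq_iI'$, then $\mathtt{best}_i\le\mathtt{best}'_i$. If a mechanism satisfies $U_i(I)\le U_i(I')$ for all $i$ and all $I\preceq_iI'$, then it is monotone and fully IC.*

*Proof.* Let $x\in X$ with $x\ge d$ attain $\mathtt{best}_i$. Either $x\ge d'$, or $x_i<d'_i\le\mathtt{best}'_i$. In both cases $x_i\le\mathtt{best}'_i$. For the second statement, raising a parameter can only enlarge $X$. The only parameter that affects $d_l$ is $\mathtt{ncl}_l$, and $d_l$ is nondecreasing in it. ∎

Sums, differences and multiples of sets are taken elementwise. For a convex set $A$ and $0\le s\le t$ we have $sA+tA=(s+t)A$, and $sA\subseteq tA$ if $0\in A$. We also use the *cancellation law* [10]: for nonempty compact convex sets, $A+C\subseteq B+C$ implies $A\subseteq B$.

## 3 Monotone Selections from Convex Sets

Let $\mathcal K_n$ be the family of compact convex sets $K\subseteq\mathbb R^n_+$ with $0\in K$. The *ideal point* $M(K)$ has coordinates $M_i(K)=\max_{x\in K}x_i$. A map $F:\mathcal K_n\to\mathbb R^n_+$ is *monotone* if $K\subseteq K'$ implies $F(K)\le F(K')$. A point $u$ is *$c$-deep* in $K$ if
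$$u-cK\subseteq K.$$
Such a point lies in $K$ and satisfies $u\ge cM(K)$. It is also $c'$-deep for $0\le c'\le c$.

**Theorem 1.** *For every $n\ge1$ there are a constant $c_n\in(0,1]$ and a monotone map $F_n:\mathcal K_n\to\mathbb R^n_+$ such that $F_n(K)$ is $c_n$-deep in $K$ for every $K\in\mathcal K_n$. The constants satisfy $\log(1/c_n)=2^{O(n)}$.*

We first give some intuition. Inside a small box away from the coordinate hyperplanes, we can follow a slowly moving centre of $K$ and make it monotone by inflating it with a bounded potential. However, a growing set can pass through arbitrarily many boxes, so the potential must be reset. A reset is affordable if *every* coordinate has grown by a large factor. We show that this is the case unless $K$ comes close to the boundary of the orthant, where we can use induction on the dimension.

### 3.1 Two Building Blocks

Our first lemma provides the slowly moving centre. Its property (b) is familiar from nested convex body chasing. The Steiner point has it, with the mean width as potential [4], while the centroid does not [3]. We also need property (a). The recursion over axis-parallel hyperplanes in the proof follows an idea of Bansal et al. [3].

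Let $w(P)$ be the diameter of $P$ in the maximum norm, and let $\Lambda=(32n+1)^n$.

**Lemma 2.** *One can assign to every nonempty compact convex set $P\subseteq\mathbb R^n$ a point $p(P)\in P$ and a number $r(P)\in[0,\Lambda w(P)]$ such that*

(a) *$p(P)\in8^{-n}x+(1-8^{-n})P$ for every $x\in P$;*

(b) *if $P\subseteq P'$, then $\|p(P')-p(P)\|_\infty\le r(P')-r(P)$.*

*Proof.* For $k=0,\dots,n$ we construct maps $p_k,r_k$ on the sets on which at most $k$ coordinates are nonconstant. They will satisfy the statement with $8^{-k}$ and $\Lambda_k=(32n+1)^k-1$ in place of $8^{-n}$ and $\Lambda$. For a singleton $P=\{x\}$ we set $p_k(P)=x$ and $r_k(P)=0$, and we write $h(P)=0$ and $P^-=P$. This settles $k=0$.

Now let $k\ge1$ and suppose that $P$ is not a singleton. A *dyadic interval* is an interval $J=[a\ell,(a+1)\ell]$, where $a\in\mathbb Z$ and $\ell$ is an integer power of 2. A pair $(i,J)$ *fits* $P$ if $J\subseteq\{x_i:x\in P\}$. Its *height* is
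$$\ell\,\bigl(2n+2(i-1)+(a\bmod2)\bigr)\in[2n\ell,(4n-1)\ell].$$
Longer intervals have greater heights. If two heights differ and the greater belongs to an interval of length $\ell$, then they differ by at least $\ell/2$.

Choose a fitting pair $(i,J)$ of maximum height $h(P)$, and let $\ell$ be the length of $J$. No dyadic interval of length $2\ell$ fits any coordinate. Hence $w(P)<4\ell$, and no three consecutive dyadic intervals of length $\ell$ fit the same coordinate. The latter shows that the chosen pair is unique. Let $P^-$ consist of the points of $P$ whose $i$th coordinate is the midpoint of $J$, and set
$$p_k(P)=p_{k-1}(P^-),\qquad r_k(P)=r_{k-1}(P^-)+8(\Lambda_{k-1}+1)h(P).$$
As $h(P)\le4nw(P)$, we have $r_k(P)\le\Lambda_kw(P)$.

For (a), let $x\in P$. Choose $y\in P$ such that $y_i$ is an endpoint of $J$ and the midpoint of $J$ lies between $x_i$ and $y_i$. Then $tx+(1-t)y\in P^-$ for $t=\ell/(2|x_i-y_i|)\in[1/8,1]$. By induction, $p_k(P)$ is a convex combination of points of $P$ in which $x$ has weight at least $8^{-k}$.

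For (b), we may assume that $P'$ is not a singleton. Clearly $h(P)\le h(P')$. If equality holds, then the chosen pairs coincide, so $P^-\subseteq(P')^-$ and we apply induction. Otherwise $h(P')-h(P)\ge\ell'/2$, where $\ell'$ is the length chosen for $P'$. Then
$$r_k(P')-r_k(P)\ge4(\Lambda_{k-1}+1)\ell'-\Lambda_{k-1}w(P')\ge w(P').$$
This suffices, as both selected points lie in $P'$. ∎

We prove Theorem 1 by induction on $n$. For $n=1$ we take $F_1=M$ and $c_1=1$. For the rest of this section let $n\ge2$, assume that $F_{n-1}$ exists, and put
$$c=c_{n-1},\qquad\rho=8n^3/c^2.$$
We call $K\in\mathcal K_n$ *lopsided* if there are $z\in K$ and indices $i,j$ with $z_i=M_i(K)$ and $z_j\le M_j(K)/\rho$. If some $M_j(K)$ is zero, this holds with $z=0$ and $i=j$.

**Lemma 3.** *There is a monotone map $W:\mathcal K_n\to\mathbb R^n_+$ such that $W(K)$ is $(1/\rho)$-deep in $K$ whenever $K$ is lopsided.*

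*Proof.* For a compact convex set $A\subseteq\mathbb R^n$ with $0\in A$, let $A_j=\{x\in A:x\ge0,\ x_j=0\}$. We identify the hyperplane $x_j=0$ with $\mathbb R^{n-1}$, so that $F_{n-1}(A_j)$ is a point of $A_j$. Define
$$A^\partial=\frac1n\sum_{j=1}^nA_j,\qquad f(A)=\frac1n\sum_{j=1}^nF_{n-1}(A_j).$$
Both increase with $A$, and
$$A_j\subseteq nA^\partial,\qquad f(A)-cA^\partial\subseteq A^\partial\subseteq A.\tag{1}$$

Let $\theta=c/(2n)$ and $\eta=\theta^2/2=n/\rho$. Given $K$, set
$$A=K-\eta K,\qquad B=K-nA^\partial,\qquad W(K)=\tfrac12\bigl(f(A)+\theta f(B)\bigr).$$
The sets $A$ and $B$ grow with $K$, so $W$ is monotone.

Let $K$ be lopsided, with witnesses $z,i,j$, and write $M=M(K)$. We claim that
$$K\subseteq2n(A^\partial+B^\partial).\tag{2}$$
If some $M_l$ is zero, then $K\subseteq A_l$ and (2) follows. Otherwise, let $y\in K$ be the average of $n$ points attaining $M_1,\dots,M_n$, so that $M/n\le y\le M$. Put $\lambda=\min_lz_l/y_l$. Then $\lambda\le z_j/y_j\le\eta$. The point $z'=z-\lambda y$ lies in $A$, is nonnegative and has a zero coordinate. Hence $z'\in nA^\partial$. Moreover, $z'_i\ge M_i/2$.

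For $x\in K$ let $t=\min\{x_l/(2z'_l):z'_l>0\}$. Taking $l=i$ shows that $t\le1$, so $tz'\in nA^\partial$. The point $x/2-tz'$ lies in $B$, is nonnegative and has a zero coordinate. Hence it lies in $nB^\partial$. Adding the two points proves (2).

By (2) we have $\theta^2K\subseteq\theta c(A^\partial+B^\partial)$. We now apply (1), first to $B$ and then to $A$, and use $\theta(c+n)\le c$:
$$\begin{aligned}
2W(K)-\theta^2K&\subseteq f(A)-\theta cA^\partial+\theta B\\
&=f(A)-\theta(c+n)A^\partial+\theta K\\
&\subseteq A+\theta K\ \subseteq\ 2K-\eta K.
\end{aligned}$$
As $\theta^2=2\eta$, cancelling $-\eta K$ gives $2W(K)-\eta K\subseteq2K$. So $W(K)$ is $(\eta/2)$-deep, and $\eta/2\ge1/\rho$. ∎

### 3.2 Wide and Narrow Sets

We fix the constants
$$\delta=\frac1{12\Lambda},\qquad R=\rho^3,\qquad m=(2+\log_{1+\delta}R)^n,\qquad E=6m\rho,\qquad L=RE.$$
Let $g(x)=(x_1\cdots x_n)^{1/n}$. The *level* $\tau=\tau(K)$ is the largest integer power of $L$ that does not exceed $\max_Kg$. If this maximum is zero, we set $\tau=0$. Define
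$$\Sigma(K)=\{x\in K:g(x)=\tau\},\qquad K^\circ=\{x\in K:g(x)\le\tau\},\qquad T_i(K)=\max_{x\in K^\circ}x_i.$$
Scaling towards the origin shows that $\Sigma(K)\ne\emptyset$ and $K/L\subseteq K^\circ$. Both $\tau$ and $T$ are monotone in $K$.

We call $K$ *wide* if there are $s\in\Sigma(K)$, $z\in EK$ and indices $i,j$ such that
$$z\le s,\qquad z_i=s_i,\qquad z_j\le s_j/R.\tag{3}$$
Otherwise $K$ is *narrow*. Sets of level zero are wide, as we can take $s=z=0$. We now define a point $H(K)$ separately in the two cases.

For a wide set $K$, let $K^*=(LK)\cap[0,T(K)]$ and $H(K)=W(K^*)$.

**Lemma 4.** *If $K$ is wide, then $T(K)/\rho\le H(K)\le T(K)$ and $H(K)-(\rho L)^{-1}K\subseteq LK$.*

*Proof.* Write $T=T(K)$. We have $K/L\subseteq K^\circ\subseteq K^*\subseteq LK$ and $M(K^*)=T$. By Lemma 3 it therefore suffices to show that $K^*$ is lopsided. If $\tau=0$, then $K$ has no strictly positive point. By convexity some coordinate vanishes on all of $K$, and we are done.

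Let $\tau>0$, so that all coordinates of $T$ are positive, and write $|x|=\max_lx_l/T_l$. Suppose that $K^*$ is not lopsided. Then
$$x\in K^*\text{ and }|x|=1\quad\Longrightarrow\quad x_l>T_l/\rho\ \text{ for all }l.\tag{4}$$
Applying (4) to a point of $K^\circ$ that attains $T_1$ gives $\tau>g(T)/\rho$.

Take $s,z,i,j$ as in (3). Then $|s|\ge g(s)/g(T)>1/\rho$, so $s/|s|\in K^*$. By (4) we get $s_l>T_l/\rho^2$ for all $l$. Hence $|z|\ge s_i/T_i>1/\rho^2$, and as $\rho^2E\le L$, the point $z/|z|$ lies in $K^*$. Its $j$th coordinate is at most $\rho^2T_j/R=T_j/\rho$. This contradicts (4). ∎

In a narrow set, a point with a small geometric mean is small in every coordinate.

**Lemma 5.** *Let $K$ be narrow, $s\in\Sigma(K)$ and $t\ge1/L$. Then every $x\in K$ with $g(x)\le t\tau$ satisfies $x\le Rts$.*

*Proof.* As $\tau>0$, all coordinates of $s$ are positive. Suppose that $\lambda=\max_lx_l/s_l$ exceeds $Rt$. Then $\lambda>1/E$, so $z=x/\lambda$ lies in $EK$. Also $z\le s$, with equality in some coordinate. Since (3) fails, $z\ge s/R$. Hence $g(x)\ge\lambda\tau/R>t\tau$, a contradiction. ∎

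Let $K$ be narrow. For $s\in\Sigma(K)$, obtain $b(s)$ by rounding each coordinate of $s$ down to an integer power of $1+\delta$. Let $\mathcal B(K)=\{b(s):s\in\Sigma(K)\}$. By Lemma 5 with $t=1$, each coordinate varies over $\Sigma(K)$ by a factor of at most $R$. Hence $|\mathcal B(K)|\le m$.

Write $b\odot y$ for the coordinatewise product. For $b\in\mathcal B(K)$ let
$$P_b=\{y\in[1-\delta,1+2\delta]^n:b\odot y\in K\}.$$
This set is nonempty, compact and convex, and $r(P_b)\le3\delta\Lambda=1/4$. We define
$$v_b=\bigl(1+4r(P_b)\bigr)\,b\odot p(P_b),\qquad H(K)=\frac1{3m\rho}\sum_{b\in\mathcal B(K)}v_b.$$
Note that every $v_b$ lies in $2K$.

**Lemma 6.** *Let $K$ be narrow. Then:*

(a) *$s/E\le H(K)\le T(K)/\rho$ for every $s\in\Sigma(K)$;*

(b) *$H(K)-8^{-n}\delta L^{-2}K\subseteq K$;*

(c) *every $\tilde K\in\mathcal K_n$ with $\tilde K\subseteq K$ and $\tau(\tilde K)=\tau(K)$ is narrow and satisfies $H(\tilde K)\le H(K)$.*

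*Proof.* (a) For $s\in\Sigma(K)$ we have $s/2\le v_{b(s)}\le3s\le3T(K)$. Now use $|\mathcal B(K)|\le m$ and $E=6m\rho$.

(b) Fix $s\in\Sigma(K)$, and let $b=b(s)$ and $t=\delta/(2RL)$. Let $x\in K$. As $g(x)\le L\tau$, Lemma 5 gives $x\le RLs$. So $t|x_l-s_l|\le\delta b_l$ for all $l$, and hence $tx+(1-t)s=b\odot y$ for some $y\in P_b$.

By Lemma 2(a), $b\odot p(P_b)$ is a convex combination of points of $K$ in which $x$ has weight $8^{-n}t$. Replacing $x$ by the origin in this combination gives $b\odot p(P_b)-8^{-n}tx\in K$. Thus $v_b-8^{-n}tx\in2K$. Adding the other terms of the sum, we obtain
$$H(K)-\frac{8^{-n}t}{3m\rho}\,x\in\frac{2m}{3m\rho}K\subseteq K.$$
Finally, $t/(3m\rho)=\delta/L^2$.

(c) We have $\Sigma(\tilde K)\subseteq\Sigma(K)$, so any witnesses of (3) for $\tilde K$ would be witnesses for $K$. Hence $\tilde K$ is narrow, and $\mathcal B(\tilde K)\subseteq\mathcal B(K)$. Fix $b\in\mathcal B(\tilde K)$. The corresponding sets satisfy $\tilde P_b\subseteq P_b$. Let $\tilde p,\tilde r$ and $p,r$ be the values that Lemma 2 assigns to them. For every coordinate $l$,
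$$(1+4r)p_l-(1+4\tilde r)\tilde p_l=4(r-\tilde r)p_l+(1+4\tilde r)(p_l-\tilde p_l)\ge0,$$
because $p_l\ge1/2$, $1+4\tilde r\le2$ and $|p_l-\tilde p_l|\le r-\tilde r$. So every term of $H(\tilde K)$ is at most the corresponding term of $H(K)$, and the remaining terms of $H(K)$ are nonnegative. ∎

We can now finish the induction.

*Proof of Theorem 1.* Set $F_n=H/L$ and $c_n=8^{-n}\delta L^{-3}$. By Lemmas 4 and 6(b), and as $L\ge\rho$, the point $F_n(K)$ is $c_n$-deep in $K$.

To prove monotonicity, let $K\subseteq K'$. There are four cases.

1. *Both sets are wide.* Then $K^*\subseteq(K')^*$, and $W$ is monotone.
2. *$K$ is narrow and $K'$ is wide.* Lemmas 6(a) and 4 give $H(K)\le T(K)/\rho\le T(K')/\rho\le H(K')$.
3. *$K'$ is narrow and $\tau(K)=\tau(K')$.* This is Lemma 6(c).
4. *$K'$ is narrow and $\tau(K)<\tau(K')$.* Then $\tau(K)\le\tau(K')/L$. Take $s\in\Sigma(K')$. Lemma 5, applied to $K'$ with $t=1/L$, gives $T(K)\le s/E$. Whether $K$ is wide or narrow, we get $H(K)\le T(K)\le s/E\le H(K')$.

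It remains to bound $a_n=\ln(1/c_n)$. We have $L=6m\rho^4$, where $\ln\rho=2a_{n-1}+O(\log n)$ and $\ln m\le n\ln(1+a_{n-1})+O(n^2\log n)$. Since $3n\ln(1+a)\le3n\sqrt a\le a+9n^2/4$ for $a\ge0$,
$$a_n\le24a_{n-1}+3n\ln(1+a_{n-1})+O(n^2\log n)\le25a_{n-1}+O(n^2\log n).$$
Hence $a_n=O(25^n)$. ∎

**Remark 1.** Theorem 1 applies to any bargaining problem with a compact convex feasible set $Y\subseteq\mathbb R^n$ and a disagreement point $d\in Y$. The solution $d+F_n((Y-d)\cap\mathbb R^n_+)$ gives every player at least a fraction $c_n$ of the ideal gain over individually rational outcomes. No player loses when $Y$ grows and $d$ stays fixed, and no free disposal is needed. ⋄

## 4 Monotonicity and Manipulation with Country-Specific Parameters

We first establish what mechanisms can achieve at best, and settle the case of two countries. We then present our general mechanism.

### 4.1 Existence Results and Lower Bounds

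Our definition of monotonicity leaves out the national cycle limits. The introductory example of [5] shows that it must.

**Proposition 1.** *For $n\ge2$ and $\beta>0$, every mechanism that gives a $\beta$-share has an instance in which raising $\mathtt{ncl}_1$ decreases $U_2$.*

*Proof.* Let $G$ consist of the cycles $\langle h_1,h_2\rangle$ and $\langle h_1,j_1,j_2\rangle$, where $h_1,h_2\in V_1$ and $j_1,j_2\in V_2$. Give each further country an isolated vertex, and let all international limits be infinite. If $\mathtt{ncl}_1=0$, then $\mathtt{best}_2=2$, so $U_2>0$. If $\mathtt{ncl}_1=2$, then IR forces the first cycle to be selected with probability 1, so $U_2=0$. ∎

Next we relate shares to approximation ratios. The proof repairs an optimal packing until it is IR. The worst-case cost of IR was studied earlier by Ashlagi and Roth [2].

**Proposition 2.** *A mechanism that gives a $\beta$-share satisfies $\mathtt{opt}(I)\le\max\{c_{\rm int},1/\beta\}\,\mathrm{SW}(I)$ for every instance $I$.*

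*Proof.* Let $k=\max\{c_{\rm int},1\}$ and $D=\sum_id_i$. Start with a maximum packing. While some country $i$ has utility below $d_i$, delete all cycles that meet $V_i$ and add a maximum national packing of country $i$. This uncovers at most $kd_i$ vertices and then covers $d_i$. Later steps do not affect country $i$.

The process therefore ends with an IR packing that covers at least $\mathtt{opt}(I)-(k-1)D$ vertices. Hence $\mathtt{opt}(I)\le kD+\sum_i(\mathtt{best}_i-d_i)$, whereas $\mathrm{SW}(I)\ge D+\beta\sum_i(\mathtt{best}_i-d_i)$. ∎

The term $c_{\rm int}$ cannot be improved by any IR mechanism for $n\ge2$ countries [5, Proposition 3]. To see this, take a national cycle of length $r$ in country 1. Attach to $r-1$ of its vertices disjoint international cycles of length $c_{\rm int}$ whose other vertices lie in country 2. Then IR forces the national cycle, and the ratio is $(1-1/r)c_{\rm int}$.

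Our lower bound uses cycles through a common vertex, as in [5, Proposition 4 and Theorem 3]. The latter construction has one cycle for each country. We use one for each ordering of the countries, and let the countries deviate one after another.

**Theorem 2.** *Let $n\ge2$. If an IC mechanism for $n$ countries has approximation ratio $\alpha$ on all instances without national cycles, then $\alpha\ge n!$. In particular, no IC mechanism gives a $\beta$-share with $\beta>1/n!$.*

*Proof.* Without national cycles we have $d=0$, and a $\beta$-share implies the ratio $1/\beta$. So it suffices to prove the first statement.

Let $Q\ge n$ be a large integer. Our graphs consist of international cycles that share a vertex $x\in V_1$ and are otherwise disjoint. Such a graph has no other cycles, and a packing contains at most one of them. All limits not specified below are infinite. Whenever there is exactly one $\Gamma$-cycle, it must be selected with probability at least $1/\alpha$.

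First let $n=2$. Cycle $C$ has one segment of $Q^2$ vertices of country 1 and one segment of two vertices of country 2. Cycle $C'$ alternates between the countries and has $Q$ vertices of each. Suppose that they are selected with probabilities $q$ and $q'$.

Reporting $\mathtt{isn}_1=1$ leaves only $C$, so IC gives $qQ^2+Q\ge Q^2/\alpha$. Reporting $\mathtt{iss}_2=1$ leaves only $C'$, so $q'Q+2\ge Q/\alpha$. Hence $1\ge q+q'\ge2/\alpha-3/Q$, and letting $Q\to\infty$ gives $\alpha\ge2$.

Now let $n\ge3$. Concatenate the sequences $(n,n-1,\dots,t)$ for $t=1,\dots,n-1$, and insert one more letter $n$ just before the letter 1. Read the result as a cyclic word. Each letter $t$ occurs exactly $t$ times, and adjacent letters are distinct.

For each ordering $\pi=(\pi_1,\dots,\pi_n)$ of $\mathcal N$ we build a cycle $C_\pi$ from this word. We replace the occurrences of each letter $t$ by nonempty segments of country $\pi_t$ with $Q^{n+1-t}$ vertices in total. One vertex of country 1 in each $C_\pi$ is the common vertex $x$.

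For a sequence $\sigma=(\sigma_1,\dots,\sigma_t)$ of distinct countries, let $\Gamma_\sigma$ give country $\sigma_j$ the segment number $j$ for $j=1,\dots,t$. Then $C_\pi$ is a $\Gamma_\sigma$-cycle if and only if each $\sigma_j$ is among the first $j$ entries of $\pi$. This holds if and only if $\pi$ begins with $\sigma$. Let $P(\sigma)$ be the probability that the mechanism selects a cycle under $\Gamma_\sigma$.

Let $t<n$ and let $i$ be a country not in $\sigma$. Let $q_i$ be the probability, under $\Gamma_\sigma$, of selecting a cycle $C_\pi$ with $\pi_{t+1}=i$. These cycles give country $i$ utility $Q^{n-t}$, and the other $\Gamma_\sigma$-cycles give it at most $Q^{n-t-1}$. By lowering its segment number to $t+1$, country $i$ moves to $\Gamma_{\sigma i}$ and obtains $Q^{n-t}P(\sigma i)$. So IC gives $P(\sigma i)\le q_i+P(\sigma)/Q$. Summing over $i$, we find
$$\sum_{i\notin\sigma}P(\sigma i)\le(1+n/Q)\,P(\sigma).$$
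Starting from the empty sequence, this yields $\sum_\pi P(\pi)\le(1+n/Q)^n$. Each $\Gamma_\pi$ allows exactly one cycle, so the sum is at least $n!/\alpha$. Letting $Q\to\infty$ completes the proof. ∎

For two countries the bound is attained by moving along the ray used by Kalai and Smorodinsky [9] and stopping halfway.

**Proposition 3.** *For $n=2$ there is a monotone and fully IC mechanism that gives a $\frac12$-share.*

*Proof.* Let $K=(X-d)\cap\mathbb R^2_+$ and $M=M(K)=\mathtt{best}-d$. The set $K$ contains the origin and points $(M_1,bM_2)$ and $(aM_1,M_2)$ with $a,b\in[0,1]$. If $ab=1$, then $M\in K$. Otherwise, give these two points the weights $\frac{1-a}{2(1-ab)}$ and $\frac{1-b}{2(1-ab)}$. Both weights are at most $1/2$, and the weighted sum is $M/2$.

In either case $M/2\in K$. So the mechanism can use a lottery with $U_i=(d_i+\mathtt{best}_i)/2$ for both countries. Now apply Lemma 1. ∎

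### 4.2 Our Monotone and Fully IC Mechanism

Applying Remark 1 to $Y=X$ already gives a monotone mechanism with a $c_n$-share. Full IC needs a further idea, because a country can move $d$ by understating its national cycle limit.

We distinguish two kinds of country. If a country can receive far more than its national optimum, then we drop its IR constraint, which Theorem 1 will satisfy anyway. The selected point then does not react to a change in this constraint. For any other country, the national optimum is large enough that we can adjust its expected utility exactly, by varying the probability of its national cycles. A random threshold smooths the transition between the two kinds.

Let $n\ge2$. From now on $c=c_n$, and
$$\varepsilon_k=\frac{c}{2^{n+4}}\Bigl(\frac c2\Bigr)^{n-k}\quad(0\le k\le n),\qquad\beta_n=\frac{c\,\varepsilon_0}{n}.$$
By Theorem 1, $\log(1/\beta_n)=2^{O(n)}$.

For $S\subseteq\mathcal N$, let $x^S$ be the vector $x$ with all coordinates outside $S$ set to zero. Define
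$$X_S=\{x\in X:x_l\ge d_l\text{ for all }l\notin S\},\qquad K_S=\{x^S:x\in X_S\},\qquad\mu_i(S)=\max_{x\in X_S}x_i.$$
As $d^{\mathcal N\setminus S}\in X_S$, we have $K_S\in\mathcal K_n$.

We call $S$ *$\lambda$-rich* if $\mu_i(S)\ge\lambda d_i$ for all $i\in S$. The empty set is $\lambda$-rich. Since $\mu_i(S)$ is nondecreasing in $S$, a union of $\lambda$-rich sets is $\lambda$-rich. So there is a unique largest such set.

> **Algorithm 1: The mechanism $\mathcal M_{\rm mono}$**
>
> **Input:** an instance $I$ with $n\ge2$ countries. **Output:** a packing.
>
> **Step 1.** Draw $\lambda$ uniformly from $[4/c,8/c]$.
>
> **Step 2.** Let $S$ be the largest $\lambda$-rich set, and let $y=F_n(K_S)$.
>
> **Step 3.** Set $\gamma_i=\varepsilon_{|S|}(y_i-2d_i)$ for $i\in S$, and $\gamma_i=\beta_n(\mathtt{best}_i-d_i)$ for $i\notin S$.
>
> **Step 4.** Return a packing drawn from a lottery with expected utility vector $d+\gamma$.

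For $i\in S$ we have $c\mu_i(S)\le y_i\le\mu_i(S)$ and $2d_i\le c\mu_i(S)/2$. Hence
$$\tfrac c2\,\varepsilon_{|S|}\,\mu_i(S)\le\gamma_i\le\varepsilon_{|S|}\,\mu_i(S)\qquad(i\in S).\tag{5}$$
As $\mu_i(S)\ge\mathtt{best}_i$ and $n\ge2$, it follows that
$$\gamma_i\ge\beta_n(\mathtt{best}_i-d_i)\ge0\qquad(i\in\mathcal N).\tag{6}$$

We first check that the lottery in Step 4 exists.

**Lemma 7.** *For every $\lambda\in[4/c,8/c]$, the vector $d+\gamma$ lies in $X$.*

*Proof.* Write $\varepsilon=\varepsilon_{|S|}$. Let $z$ be the average of $n$ points of $X_\emptyset$ attaining $\mathtt{best}_1,\dots,\mathtt{best}_n$. Then $z\in X_S$, and $z_l-d_l\ge(\mathtt{best}_l-d_l)/n$ for all $l$. As $y$ is $c$-deep in $K_S$, there is $v\in X_S$ with $y=cz^S+v^S$. Put $e=d+\gamma-\varepsilon(cz+v)$. We claim that
$$0\le e\le\bigl(1-\varepsilon(1+c)\bigr)d.$$
The claim makes $d+\gamma$ a convex combination of $z$, $v$ and a point of $[0,d]\subseteq X$, which proves the lemma.

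For $i\in S$ we have $e_i=(1-2\varepsilon)d_i$, which lies in the required range. Let $l\notin S$. Since $v_l\ge d_l$ and $\varepsilon c/n\ge\beta_n$,
$$\varepsilon(cz_l+v_l)\ge\varepsilon(1+c)d_l+\gamma_l.$$
This gives the upper bound on $e_l$. Also $\mu_l(S)<\lambda d_l$, as otherwise $S\cup\{l\}$ would be $\lambda$-rich. Hence $\varepsilon(cz_l+v_l)\le2\varepsilon\lambda d_l\le d_l$, which gives the lower bound. ∎

**Theorem 3.** *For every $n\ge2$, the mechanism $\mathcal M_{\rm mono}$ is IR, monotone and fully IC, and it gives a $\beta_n$-share. Its approximation ratio is at most $\max\{c_{\rm int},1/\beta_n\}$.*

*Proof.* The share, and hence IR, follows from (6). The ratio follows from Proposition 2.

By Lemma 1 it remains to show that $U_i(I)\le U_i(I')$ whenever $I\preceq_iI'$. Let $\Delta=d'_i-d_i\ge0$, and run the mechanism on both instances with the same $\lambda$. We must show that $\mathbb E[\gamma_i-\gamma'_i]\le\Delta$. Each value of $\lambda$ falls into one of three cases.

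*Case 1: $i\notin S$.* By (6) and Lemma 1,
$$\gamma'_i\ge\beta_n(\mathtt{best}'_i-d'_i)\ge\gamma_i-\beta_n\Delta.$$

*Case 2: $i\in S$ and $\mu_i(S)\ge\lambda d'_i$.* As $d$ and $d'$ agree outside $S$, we have $X_S\subseteq X'_S$. So $S$ is $\lambda$-rich in $I'$ as well, and $S\subseteq S'$.

If $S=S'$, then $K_S\subseteq K'_S$, and Theorem 1 gives $y\le y'$. Hence $\gamma'_i\ge\gamma_i-2\varepsilon_n\Delta$. If $S\ne S'$, then $\frac c2\varepsilon_{|S'|}\ge\varepsilon_{|S|}$, and (5) gives
$$\gamma'_i\ge\tfrac c2\,\varepsilon_{|S'|}\,\mu'_i(S')\ge\varepsilon_{|S|}\,\mu_i(S)\ge\gamma_i.$$

*Case 3: $i\in S$ and $\mu_i(S)<\lambda d'_i$.* Then $d'_i>0$, and (5) and (6) give
$$\gamma_i-\gamma'_i\le\varepsilon_n\lambda d'_i\le2^{-n-1}d'_i.$$
We bound the probability of this case. Fix a set $S$ containing $i$, and suppose that two values $\lambda_1<\lambda_2$ in $[4/c,8/c]$ both satisfy $\lambda d_i\le\mu_i(S)<\lambda d'_i$. Then $\lambda_2d_i<\lambda_1d'_i$, so
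$$\lambda_2-\lambda_1<\lambda_2\Delta/d'_i\le(8/c)\Delta/d'_i.$$
Such values of $\lambda$ therefore have probability at most $2\Delta/d'_i$. There are $2^{n-1}$ sets containing $i$, so Case 3 has probability at most $2^n\Delta/d'_i$. It contributes at most $\Delta/2$ to $\mathbb E[\gamma_i-\gamma'_i]$.

Cases 1 and 2 together contribute at most $\max\{\beta_n,2\varepsilon_n\}\Delta\le\Delta/2$. This completes the proof. ∎

As monotone mechanisms are IC, Theorems 2 and 3 and Proposition 3 give the following.

**Corollary 1.** *For every $n\ge2$ the price of monotonicity satisfies $n!\le\kappa_n\le2^{2^{O(n)}}$, and $\kappa_2=2$. The same bounds hold if full IC is required as well.*

**Remark 2.** As in [5], IR is a condition on expectations, and $\mathcal M_{\rm mono}$ may return a packing that omits national cycles. If full IC is not required, monotonicity can be combined with IR in every outcome. Pre-select a maximum national packing by a rule that ignores the international limits, as $\mathcal M_{\rm order}$ does. Then add a lottery with expected utilities $F_n(\hat X)$, where $\hat X$ is the set of expected utility vectors for the uncovered vertices.

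This mechanism is monotone by Theorem 1. Let $D=\sum_id_i$. In a maximum packing, the national cycles cover at most $D$ vertices. The international cycles that meet the pre-selected packing cover at most $c_{\rm int}D$, and the others at most $\sum_iM_i(\hat X)$. So the approximation ratio is at most $\max\{c_{\rm int}+1,1/c_n\}$. ⋄

## 5 Conclusion

An IKEP can promise that no country loses in expectation when international limits are relaxed, and still give every country a fraction of its ideal gain that depends only on the number of countries. It can do so while removing every incentive to understate a country-specific parameter. The fraction cannot exceed $1/n!$, and it is exactly $1/2$ for two countries.

We have not determined $\kappa_n$ for any $n\ge3$. Our upper bound is doubly exponential because each step of the induction raises the previous constant to a fixed power. It would be interesting to know whether $\kappa_n=n^{O(n)}$, and whether monotonicity costs more than IC alone when cycle lengths are unrestricted. A mechanism with a small constant for three countries would be of particular interest, as current collaborations involve few countries. Finally, it remains open whether a share depending only on $n$ is compatible with countries that both understate their parameters and withhold pairs in order to match them privately.

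## References

[1] I. Ashlagi, F. Fischer, I. A. Kash and A. D. Procaccia. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior* 91 (2015), 284–296.

[2] I. Ashlagi and A. E. Roth. Free riding and participation in large scale, multi-hospital kidney exchange. *Theoretical Economics* 9 (2014), 817–863.

[3] N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos and S. W. Umboh. Nested convex bodies are chaseable. *Proc. SODA 2018*, 1253–1260.

[4] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *Proc. SODA 2020*. arXiv:1811.00999.

[5] R. Colley, D. Manlove, D. Paulusma and M. Zhang. Complexity and manipulation of international kidney exchange programmes with country-specific parameters. arXiv:2506.04092, 2025. Shorter version in *Proc. EC 2025*.

[6] G. Csáji and T. Nguyen. Core-stable kidney exchange via altruistic donors. arXiv:2602.10725, 2026.

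[7] J. García-Segarra and M. Ginés-Vilar. The impossibility of Paretian monotonic solutions: A strengthening of Roth's result. *Operations Research Letters* 43 (2015), 476–479.

[8] E. Kalai. Proportional solutions to bargaining situations: Interpersonal utility comparisons. *Econometrica* 45 (1977), 1623–1630.

[9] E. Kalai and M. Smorodinsky. Other solutions to Nash's bargaining problem. *Econometrica* 43 (1975), 513–518.

[10] H. Rådström. An embedding theorem for spaces of convex sets. *Proceedings of the American Mathematical Society* 3 (1952), 165–169.

[11] A. E. Roth. An impossibility result concerning $n$-person bargaining games. *International Journal of Game Theory* 8 (1979), 129–132.

[12] R. S. Mincu, P. Biró, M. Gyetvai, A. Popa and U. Verma. IP solutions for international kidney exchange programmes. *Central European Journal of Operations Research* 29 (2021), 403–423.
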